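# Inductive Learning, Consistency Classes, and Vanishing Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive learning rule sees finitely many labeled points of a stochastic process and commits to a predictor for all future points. It is optimistically universal if it is consistent under every process for which some rule is consistent. Hanneke proved that no such rule exists on an uncountable Polish space. We settle the question for all separable metrizable spaces: such a rule exists exactly when the space carries no atomless probability measure. On every other space, each classifier that is consistent for i.i.d. data has error tending to 1 along a subsequence, under some process that obeys the strong law of large numbers. No rule has a maximal consistency class, and the number of rules needed to cover all learnable processes is exactly the dominating number $\mathfrak d$. We also characterize the families of positive limiting densities that a single rule can learn.

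## 1 Introduction and Background

Given points $X_1,\dots,X_n$ of a stochastic process and their labels under an unknown function $f$, the inductive learning problem asks for a predictor with small long-run loss on $X_{n+1},X_{n+2},\dots$. Hanneke [9] characterized the processes under which every measurable $f$ can be learned, on any separable metrizable space. He also showed that no single rule serves all these processes if the space is uncountable and, "for technical reasons," Polish. This leaves open which spaces admit such a rule, and how much one rule or a collection of rules can achieve on the others.

In this paper we

1. characterize the spaces that admit an optimistically universal inductive rule (Theorem 4);
2. show that consistency for i.i.d. data already forces the largest possible classification error under some other learnable process (Theorem 3);
3. show that every rule can be strictly improved unless it is optimistically universal, and compute both the number of rules needed and the smallest size of a family that no rule learns (Theorem 5);
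4. characterize the sets of positive densities for which one rule learns every process whose limiting density lies in the set (Theorem 9).

The last result assumes that the limiting laws share their null sets. Our hard processes are nonstationary, and we make no claim about the corresponding questions for stationary ergodic processes.

### 1.1 Motivating example

Let $R_m\subset[0,1]$ be the set of points whose $m$-th binary digit is 1. Let $P_m$ spread mass $2^{-m}$ uniformly on $R_m$ and the rest uniformly off it. A rule that is consistent for i.i.d. samples from $P_m$ with target $1_{R_m}$ must eventually predict 1 on most of $R_m$, although that set is rarely sampled.

Now draw the rare points from $R_m\cap Z$, where $Z$ is a tiny set defined by very remote digits. Draw the other points outside $Z$, and use the target $1_Z$. A fixed measurable rule at a fixed sample size behaves almost as before if the digits are remote enough.

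However, $P_m(B)$ tends to the Lebesgue measure of $B$ for every Borel set $B$. A process passing through $m=1,2,\dots$ therefore has uniform limiting frequencies, and the rule is wrong on about half of its future. Lemma 8 makes this sketch rigorous, with one target for infinitely many stages and with an adversary described entirely by two growth rates.

### 1.2 Background

Universally consistent rules for i.i.d. data go back to Stone [14] and exist in every separable metric space [10]. Nobel [12], building on Adams and Nobel [1], showed that no classifier is consistent for all stationary ergodic processes. Steinwart, Hush and Scovel [13] obtained consistency under a law of large numbers, with a regularization sequence that depends on the process.

The closest work is [9]. We use its characterization of learnable processes, and our positive results adapt its approximation argument and its process-dependent rule. Switching among processes in long stages is the method of [1, 9], and oscillating densities like those above appear in [1].

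Optimistically universal rules do exist when the learner keeps receiving unlabeled points [9] or labels [5]. The existence of an atomless measure appears as an obstruction to optimistic universality for adversarial contextual bandits in [6]. We take the notions of consistency class and maximal consistency class from Agterberg et al. [2], who proved that finitely many classes do not suffice in vertex nomination.

**Notation.**

| Symbol | Description |
|---|---|
| $\pi_n,\ \hat\pi$ | Empirical measure of $X_{1:n}$, and $\hat\pi(B)=\limsup_n\pi_n(B)$ |
| $d_n,\ d$ | Empirical and long-run average loss |
| $\mathfrak C(A),\ \mathfrak L$ | Consistency class of a rule $A$, and the set of learnable processes |
| $P(\varphi)$ | Integral of $\varphi$ with respect to $P$ |
| $g\le^* g'$ | $g(m)\le g'(m)$ for all but finitely many $m\in\mathbb N=\{1,2,\dots\}$ |

## 2 Inductive Learning and Consistency

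Let $\mathcal X$ be a separable metrizable space with its Borel sets. Let $(\mathcal Y,\ell)$ be a separable metric space with $\ell\le1$ and at least two points. Name two distinct labels $0$ and $1$, and put $\gamma=\ell(0,1)$. Binary classification is the case $\mathcal Y=\{0,1\}$, $\gamma=1$.

A *target* is a measurable map $f:\mathcal X\to\mathcal Y$. A *rule* $A$ is a sequence of measurable maps $A_n:\mathcal X^n\times\mathcal Y^n\times\mathcal X\to\mathcal Y$. Under a process $\mathbb X=(X_t)$, which we identify with its law, the rule outputs
$$\hat h_n=A_n(X_{1:n},f(X_{1:n}),\cdot).$$
Define the random pseudometrics
$$d_n(h,h')=\frac1n\sum_{t\le n}\ell(h(X_t),h'(X_t)),\qquad d(h,h')=\limsup_n d_n(h,h').$$

### 2.1 Learning under a single process

A rule $A$ is *consistent* under $\mathbb X$ if $d(\hat h_n,f)\to0$ almost surely for every target $f$. It is *weakly consistent* if the convergence holds in probability. Its *consistency class* $\mathfrak C(A)$ is the set of processes under which it is consistent. Put $\mathfrak L=\bigcup_A\mathfrak C(A)$. The rule is *optimistically universal* if $\mathfrak C(A)=\mathfrak L$.

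**Theorem 1 (Hanneke [9]).** *A process belongs to $\mathfrak L$ if and only if*
$$\mathbb E\,\hat\pi(B_k)\to0\quad\text{for all Borel sets }B_k\downarrow\emptyset.\tag{1}$$

Fix finite algebras $\mathcal B_1\subset\mathcal B_2\subset\cdots$ that generate the Borel sets, and a dense sequence $(y_i)$ in $\mathcal Y$. Let $\mathcal H_k$ be the finite set of $\mathcal B_k$-measurable functions with values in $\{y_1,\dots,y_k\}$, and let $\mathcal H=\bigcup_k\mathcal H_k$. Ties in minimizations are broken in a fixed order. The next lemma is also essentially from [9].

**Lemma 2.** *If $\mathbb X\in\mathfrak L$ and $f$ is a target, then $\inf_{h\in\mathcal H}d(h,f)=0$ almost surely.*

*Proof.* The set function $\psi=\mathbb E\hat\pi$ is monotone and subadditive. The sets $B$ with $\inf\{\psi(B\triangle B'):B'\in\bigcup_k\mathcal B_k\}=0$ form an algebra. By (1) this algebra is closed under increasing unions, so it contains all Borel sets.

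Let $B_i$ be the set of $x$ for which $y_i$ is the first label within $\varepsilon$ of $f(x)$. By (1), $\psi(\bigcup_{i>r}B_i)<\varepsilon$ for some $r$. For $i\le r$ choose $B_i'\in\bigcup_k\mathcal B_k$ with $\psi(B_i\triangle B_i')<\varepsilon/r$. Let $h(x)=y_i$ for the first $i$ with $x\in B_i'$, and $h(x)=y_1$ if there is none. Then $h\in\mathcal H$ and $\mathbb E\,d(h,f)\le3\varepsilon$. ∎

### 2.2 Extension to families of processes

For a set $\mathcal M$ of probability measures, let $\mathrm{IID}(\mathcal M)$ be the i.i.d. processes with marginal in $\mathcal M$. Let $\mathrm{LLN}(\mathcal M)$ be the processes for which there is $\mu\in\mathcal M$ such that, for each Borel set $B$,
$$\pi_n(B)\to\mu(B)\quad\text{almost surely.}$$
This convergence extends to each bounded measurable function by uniform approximation. By Theorem 1, $\mathrm{IID}(\mathcal M)\subset\mathrm{LLN}(\mathcal M)\subset\mathfrak L$.

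**Theorem 3.** *Let $\lambda$ be an atomless probability measure on $\mathcal X$, and let $A$ be weakly consistent under every i.i.d. process. There are a process in $\mathrm{LLN}(\{\lambda\})$ and a $\{0,1\}$-valued target $f$ such that*
$$\limsup_n d(\hat h_n,f)\ge\gamma\quad\text{almost surely.}$$

The proof is in Section 3.1. In binary classification the bound is the maximal error, 1. Each of the two families involved can be learned by a single rule (Appendix B and Theorem 9), so consistency classes cannot always be merged.

**Theorem 4.** *An optimistically universal inductive rule exists if and only if $\mathcal X$ carries no atomless Borel probability measure.*

*Proof.* Theorem 3 gives necessity. If there is no atomless probability measure, every probability measure is concentrated on a countable set. Hence every process lies almost surely in a countable set $\{s_1,s_2,\dots\}$.

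As for countable spaces in [9], use the rule that memorizes the observed labels and predicts $0$ elsewhere. Each of $s_1,\dots,s_k$ either never occurs or is eventually memorized. Thus
$$\limsup_n d(\hat h_n,f)\le\hat\pi(\{s_i:i>k\})\quad\text{for all }k.$$
Under (1), the expectation of the right side tends to zero. ∎

Spaces with no such measure are called *universally null*. Uncountable universally null subsets of $\mathbb R$ exist in ZFC [11]. The Polish assumption in [9, Theorem 6] therefore cannot simply be dropped.

### 2.3 The number of consistency classes

Let $\mathfrak b$ be the least size of a set of functions $\mathbb N\to\mathbb N$ with no $\le^*$-upper bound. Let $\mathfrak d$ be the least size of a set containing a $\le^*$-upper bound for every such function. Then $\aleph_1\le\mathfrak b\le\mathfrak d\le2^{\aleph_0}$ [7]. Both cardinals are unchanged if we allow only *rates*, meaning strictly increasing functions $g$ with $g(m)>m$.

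**Theorem 5.** *Suppose that $\mathcal X$ carries an atomless probability measure.*

1. *No consistency class is maximal: for every rule $A$ there is a rule $A'$ with $\mathfrak C(A)\subsetneq\mathfrak C(A')$.*
2. *The least number of consistency classes that cover $\mathfrak L$ is $\mathfrak d$.*
3. *The least size of a subset of $\mathfrak L$ contained in no consistency class is $\mathfrak b$.*
4. *There are $2^{\aleph_0}$ consistency classes, no two of which lie in a common consistency class.*

The proof is in Appendix B. On Polish spaces, one can see from [9] that countably many rules are insufficient, by mixing one bad process for each rule. The exact values need finer control of how the bad process depends on the rule.

**Corollary 6.** *If ZFC is consistent, each of the following statements about binary classification is independent of it.*

- *On $[0,1]$, some $\aleph_1$ rules cover all learnable processes.*
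- *On $[0,1]$, any $\aleph_1$ learnable processes have a common consistent rule.*
- *Every subset of $\mathbb R$ of size $\aleph_1$ admits an optimistically universal inductive rule.*

*Proof.* Under the continuum hypothesis, Theorems 4 and 5 make the first statement true and the others false. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, we have $\mathfrak b=\mathfrak d=2^{\aleph_0}$, and every set of $\aleph_1$ reals is universally null [7, 11]. All three truth values are then reversed. ∎

The independence results of [3, 4] allow nonmeasurable learners. All rules here are Borel.

## 3 Adversarial Inductive Learning

The example in Section 1.1 uses laws that approach a limit while nearly ignoring sets to which the limit gives substantial mass. We now isolate this property.

**Definition 7 (Decoy sequence).** Let $\lambda$ be an atomless probability measure and let $r>0$. A *decoy sequence of strength $r$ for $\lambda$* is a random sequence of pairs $(P_m,R_m)$, each taking finitely many values, such that:

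- (D1) $P_m$ is a probability measure equivalent to $\lambda$, and $R_m$ is a Borel set with $P_m(R_m)\le2^{-m}$;
- (D2) for each Borel set $B$, $P_m(B)\to\lambda(B)$ almost surely;
- (D3) $\liminf_m\lambda(R_m)\ge r$ almost surely.

The terms may be dependent. Our main lemma contaminates $P_m$ by an amount that vanishes in total variation.

**Lemma 8.** *Fix a decoy sequence of strength $r$ for $\lambda$, and let $\mathcal P$ be the countable set of values of the $P_m$. There are processes $\mathbb X^{g,j}\in\mathrm{LLN}(\{\lambda\})$, indexed by pairs of rates, with the following property.*

*For every rule $A$ that is weakly consistent on $\mathrm{IID}(\mathcal P)$, there is a function $F_A$, and for every rate $g\not\le^*F_A$ there is a function $J_{A,g}$, such that whenever $j\not\le^*J_{A,g}$, some $\{0,1\}$-valued target $f$ satisfies*
$$\limsup_n d(\hat h_n,f)\ge r\gamma\quad\text{almost surely under }\mathbb X^{g,j}.$$

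The proof is in Appendix A.

### 3.1 A simple decoy sequence

An atomless probability space carries a sequence of independent fair bits. Using disjoint blocks of bits, form $\lambda$-independent partitions $\Pi_m$, where $\Pi_m$ has $2^m$ cells of equal measure. Choose a cell $C_m\in\Pi_m$ uniformly at random, and set
$$P_m=(1-2^{-m})\,\lambda(\cdot\mid C_m)+2^{-m}\lambda,\qquad R_m=C_m^c.$$
Conditions (D1) and (D3) hold with $r=1$.

The spaces of mean-zero $\Pi_m$-measurable functions are orthogonal in $L^2(\lambda)$. Bessel's inequality gives
$$\sum_m\mathbb E\big(\lambda(B\mid C_m)-\lambda(B)\big)^2=\sum_m\big\|\lambda(B\mid\Pi_m)-\lambda(B)\big\|_2^2\le1,$$
which implies (D2). Applying Lemma 8 with any rates $g\not\le^*F_A$ and $j\not\le^*J_{A,g}$ proves Theorem 3.

### 3.2 Limiting laws that can be learned together

For families of positive densities, decoy sequences are the only obstruction.

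**Theorem 9.** *Let $\mathcal M$ be any nonempty set of probability measures equivalent to an atomless probability measure $\lambda$. The following are equivalent.*

1. *Some rule is consistent under every process in $\mathrm{LLN}(\mathcal M)$.*
2. *No $\mu\in\mathcal M$ has a decoy sequence with all $P_m\in\mathcal M$.*

The proof, which gives an explicit rule, is in Appendix C. For example, condition 2 holds if all the densities are bounded below by a common positive function, since $P_m(R_m)\to0$ then forces $\lambda(R_m)\to0$. No upper bound or smoothness is needed. The condition fails for the family of all densities on $[0,1]$ with values in $(0,2]$, by the sequence in Section 1.1.

### 3.3 Regularizing with a fixed tolerance

The adversary exploits the rule's obligation to fit arbitrarily rare data. Any fixed tolerance removes that obligation. The rule below is identification by enumeration [8].

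**Proposition 10.** *For every $\varepsilon>0$ there is a rule such that, for every $\mathbb X\in\mathfrak L$ and every target $f$, almost surely $\hat h_n$ is eventually equal to one function $h$ with $d(h,f)\le\varepsilon$.*

*Proof.* Enumerate the pairs $(h,s)\in\mathcal H\times\mathbb N$. Call a pair refuted at time $n$ if $d_t(h,f)>\varepsilon$ for some $s\le t\le n$. Output the function in the first unrefuted pair. By Lemma 2, almost surely some pair is never refuted. The rule settles on the first such pair. ∎

## 4 Discussion

The existence of an atomless measure determines whether one inductive rule can serve all learnable processes. When such a measure exists, exact and approximate consistency behave very differently. One classifier achieves error at most $\varepsilon$ under every learnable process. Yet a classifier whose error tends to zero under every i.i.d. process has error approaching 1 along a subsequence under another learnable process.

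Two questions remain. The lower bound of $\mathfrak d$ uses mixtures, so it does not determine the number of rules needed for ergodic processes. We also do not know the right extension of Theorem 9 to limiting laws with different null sets.

## Appendix A Proof of Lemma 8

**Step 1: the contaminated laws.** Let $\mathcal D_m$ be the finite range of $(P_m,R_m)$. Fix a partition of $\mathcal X$ into $m2^m$ cells of equal $\lambda$-measure. For $x\in\mathcal X^m$, let $R[x]$ be $R$ with the cells containing $x_1,\dots,x_m$ removed. As $x$ varies, $R[x]$ takes finitely many values, and
$$\lambda(R[x])\ge\lambda(R)-2^{-m}.\tag{2}$$

Define finite measures $\kappa_m\ll\lambda$ and numbers $\delta_m\in(0,2^{-m}]$ recursively. Put
$$\kappa_m=\lambda+\sum_{i<m}\ \sum_{(P,R)\in\mathcal D_i}\frac2{\delta_i}P,$$
and choose $\delta_m$ so that $\lambda(Z)\le\delta_m$ implies $\kappa_m(Z)\le2^{-m}/m$.

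Let $Z_{m,1},Z_{m,2},\dots$ be $\lambda$-independent sets of measure $\delta_m$. The functions $1_{Z_{m,s}}-\delta_m$ are bounded and orthogonal. By Bessel's inequality and the density of $L^2$ in $L^1$,
$$P(B\cap Z_{m,s})\to\delta_mP(B)\quad(s\to\infty)\tag{3}$$
for every probability measure $P\ll\lambda$ and every Borel set $B$.

Given $(P,R)\in\mathcal D_m$ and $x\in\mathcal X^m$, write $S=R[x]$ and $Z=Z_{m,s}$, and define
$$Q_{x,s}=P(S)\,P(\cdot\mid S\cap Z)+P(S^c)\,P(\cdot\mid S^c\setminus Z).$$
The first term is omitted if $P(S)=0$. For each $m$ there are finitely many pairs $(P,S)$. By (3), after deleting finitely many sets $Z_{m,s}$ and renumbering, all these measures are defined, $P(Z)\le2\delta_m$, and:

- (Q1) $Q_{x,s}\le(2/\delta_m)P$;
- (Q2) $\sup_B|Q_{x,s}(B)-P(B)|\le3\cdot2^{-m}$;
- (Q3) $Q_{x,s}(S\triangle Z)=0$;
- (Q4) $Q_{x,s}(B)\to P(B)$ as $s\to\infty$, for every Borel set $B$.

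For (Q1), the nonzero values of the density tend to $1/\delta_m$ and $1/(1-\delta_m)\le1/\delta_m$. For (Q2), $Q_{x,s}\ge P$ outside $S\cup Z$, and $P(S\cup Z)\le3\cdot2^{-m}$.

**Step 2: the process.** Put $n_0=1$ and $n_k=g(n_{k-1})$. Draw the whole decoy sequence, and independently draw $X_1\sim\lambda$. In stage $k$, set $m=n_{k-1}$ and $x=X_{1:m}$. Draw $X_{m+1},\dots,X_{n_k}$ conditionally independently from the measure $Q_{x,j(k)}$ built from $(P_m,R_m)$. This defines $\mathbb X^{g,j}$. Write $Z^k=Z_{n_{k-1},j(k)}$, which is a deterministic set.

By (Q1), for $t\le m$ the law of $X_t$ given the decoys and the past is at most $\kappa_m$. Hence, for every $m$,
$$\operatorname{Law}(X_{1:m}\mid\text{decoys})\le\kappa_m^{\otimes m}.\tag{4}$$
By the choice of $\delta_m$ and a union bound, the first $n_{k-1}$ points meet $Z^k$ with probability at most $2^{-n_{k-1}}$. By Borel–Cantelli, almost surely
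$$X_1,\dots,X_{n_{k-1}}\notin Z^k\quad\text{for all large }k.\tag{5}$$

Fix $n$ and a bounded measurable function $\varphi$ on $\mathcal X^n\times\mathcal X$. For each fixed $x$, (D2) gives $P_m(\varphi(x,\cdot))\to\lambda(\varphi(x,\cdot))$ almost surely. By (4) and Fubini's theorem, the same holds for $\varphi^*=\varphi(X_{1:n},\cdot)$.

By (Q2), the conditional mean of $\varphi^*(X_t)$ given the decoys and $X_{1:t-1}$ therefore tends to $\lambda(\varphi^*)$. The strong law for bounded martingale differences yields $\pi_t(\varphi^*)\to\lambda(\varphi^*)$ almost surely. Thus $\mathbb X^{g,j}\in\mathrm{LLN}(\{\lambda\})$, and for every rule and target,
$$d(\hat h_n,f)=\lambda(\ell(\hat h_n,f))\quad\text{almost surely.}\tag{6}$$

**Step 3: the rule follows the decoy.** Enumerate as $U_1,U_2,\dots$ all finite symmetric differences of the sets $Z_{m,s}$, including the empty set. A *case at $m$* is a triple $(P,R,U)$ with $(P,R)\in\mathcal D_m$ and $U\in\{U_1,\dots,U_m\}$. There are finitely many cases at each $m$.

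Fix a case. For $n>m$ and $x\in\mathcal X^n$, let $T=R[x_{1:m}]\triangle U$, and put
$$\varphi_n(x)=\lambda\big(\ell(A_n(x,1_T(x),\cdot),1_T)\big).$$
Define
$$I_n=\int\varphi_n\,d\big(\kappa_m^{\otimes m}\otimes P^{\otimes(n-m)}\big),\qquad I_{n,s}=\iint\varphi_n(x,x')\,Q_{x,s}^{\otimes(n-m)}(dx')\,\kappa_m^{\otimes m}(dx).$$

Under i.i.d. sampling from $P$, long-run loss equals $P$-expected loss almost surely. Only finitely many targets $1_T$ occur, and $\lambda\ll P$. Weak consistency therefore gives $\varphi_n\to0$ in $P^{\otimes\infty}$-probability. Since $\kappa_m$ is finite and $\kappa_m\ll P$,
$$I_n\to0\quad(n\to\infty).\tag{7}$$

For fixed $n$ and $x$, (Q4) shows that $Q_{x,s}^{\otimes(n-m)}$ converges to $P^{\otimes(n-m)}$ on measurable rectangles. By (Q1), its densities with respect to the limit are bounded uniformly in $s$. Indicators of rectangles span a dense subspace of $L^1(P^{\otimes(n-m)})$, so the integrals of every bounded measurable function converge. Bounded convergence in $x$ now gives
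$$I_{n,s}\to I_n\quad(s\to\infty).\tag{8}$$

**Step 4: the two rates.** By (7), choose a rate $F$ such that $I_n<2^{-m}$ for every case at $m$ and every $n\ge F(m)$. Set $F_A=F\circ F$, and suppose that $g\not\le^*F_A$.

The set $K=\{k:n_k\ge F(n_{k-1})\}$ is infinite. Otherwise, for every large $m$, choosing $k$ with $n_{k-1}\le m<n_k$ would give
$$g(m)\le n_{k+1}<F(n_k)\le F(F(n_{k-1}))\le F_A(m).$$

For $k\in K$, use (8) to choose $J(k)$ such that $I_{n_k,s}<2^{-n_{k-1}}$ for every case at $n_{k-1}$ and every $s\ge J(k)$. For $k\in\mathbb N$, let $k^+$ be the least element of $K$ that is at least $k$, and set $J_{A,g}(k)=J(k^+)$.

If $j\not\le^*J_{A,g}$, then $j(k^+)\ge j(k)>J(k^+)$ for infinitely many $k$. Hence infinitely many $k\in K$ satisfy $j(k)\ge J(k)$. Call these stages *good*.

**Step 5: one target.** Choose good stages $k_1<k_2<\cdots$ recursively so that, with $m_i=n_{k_i-1}$,
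$$V_i:=Z^{k_1}\triangle\cdots\triangle Z^{k_{i-1}}\in\{U_1,\dots,U_{m_i}\}.$$
This is possible because $V_i$ is fixed before $k_i$ is chosen. Let $V$ consist of the points that lie in a finite, odd number of the sets $Z^{k_i}$. The target $f=1_V$ is deterministic and Borel.

Put $T_i=R_{m_i}[X_{1:m_i}]\triangle V_i$. Let $h_i$ be the output of $A$ on the first $n_{k_i}$ points when they are labeled by $1_{T_i}$. Conditioning on the decoys, and using (4) and the goodness of $k_i$, we get
$$\mathbb E\,\lambda(\ell(h_i,1_{T_i}))\le2^{-m_i}.$$
These bounds are summable, so $\lambda(\ell(h_i,1_{T_i}))\to0$ almost surely.

We claim that, almost surely for all large $i$, $f$ and $1_{T_i}$ agree on the first $n_{k_i}$ points. By (5), these points avoid every $Z^k$ with $k>k_i$, so on them $V$ agrees with $V_i\triangle Z^{k_i}$. The first $m_i$ points avoid $Z^{k_i}$ by (5), and they avoid $R_{m_i}[X_{1:m_i}]$ by definition. By (Q3), each remaining point belongs to both of these sets or to neither. This proves the claim, and so $h_i=\hat h_{n_{k_i}}$ for all large $i$.

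Finally, $\lambda(V\triangle V_i)\le\sum_{u\ge i}\delta_{m_u}\to0$. By (6), the triangle inequality and (2),
$$d(\hat h_{n_{k_i}},f)\ge\gamma\,\lambda(T_i\triangle V)-o(1)\ge\gamma\,\lambda(R_{m_i})-o(1).$$
Condition (D3) completes the proof. ∎

## Appendix B Proof of Theorem 5

**A rule for each rate.** We use a variant of the rule in [9]. Given a rate $g$, put $D_k=\max_{k\le t\le g(k)}d_t$. At time $n$, the rule $A^g$ takes the largest $k$ with $g(k)\le n$ and minimizes $D_k(\cdot,f)$ over $\mathcal H_k$. If there is no such $k$, it predicts $0$. Let $E_k^g$ be the event
$$d_t(h,h')\le D_k(h,h')+1/k\quad\text{for all }t\ge k\text{ and }h,h'\in\mathcal H_k.$$

*Claim.* For any $\mathbb X\in\mathfrak L$ and any target, the loss of $A^g$ tends to zero almost surely on the event that $E_k^g$ holds for all large $k$.

Indeed, fix $h\in\mathcal H$. On this event, for large $n$,
$$d(\hat h_n,h)\le D_k(\hat h_n,h)+\frac1k\le2D_k(h,f)+\frac1k\le2\sup_{t\ge k}d_t(h,f)+\frac1k.$$
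Hence $\limsup_nd(\hat h_n,f)\le3d(h,f)$, and Lemma 2 proves the claim.

Since $\mathcal H_k$ is finite, $E_k^g$ increases to the sure event as $g(k)\to\infty$. For each process and each $\beta>0$, there is therefore a rate $g_{\mathbb X,\beta}$ such that
$$\mathbb P\big((E_k^g)^c\big)\le\beta2^{-k}\quad\text{whenever }g(k)\ge g_{\mathbb X,\beta}(k).\tag{9}$$
By Borel–Cantelli and the claim,
$$\mathbb X\in\mathfrak L\ \text{ and }\ g_{\mathbb X,1}\le^*g\quad\Longrightarrow\quad\mathbb X\in\mathfrak C(A^g).\tag{10}$$
For i.i.d. processes, Hoeffding's inequality gives a rate in (9) that does not depend on the marginal. A single $A^g$ thus learns all of them.

**Part 1.** By Theorem 3, there are $\mathbb X\in\mathfrak L$, a target, and $\beta>0$ such that the loss of $A$ fails to tend to zero with probability greater than $\beta$. Put $g=g_{\mathbb X,\beta}$ and $E=\bigcap_kE_k^g$. By (9), $E$ meets the failure event with positive probability. Let $\mathbb X'$ be $\mathbb X$ conditioned on $E$. It satisfies (1), and $\mathbb X'\notin\mathfrak C(A)$.

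Any violation of $E$ is visible in a finite prefix of the path. Let $A'$ follow $A^g$ until a violation is visible, and follow $A$ afterwards. Under any learnable process, $A'$ succeeds almost surely on $E$ by the claim, and off $E$ it eventually agrees with $A$. Hence $\mathfrak C(A')\supset\mathfrak C(A)\cup\{\mathbb X'\}$.

**Parts 2 and 3.** By (10), $\mathfrak d$ rules cover $\mathfrak L$, and any set of fewer than $\mathfrak b$ learnable processes has a common consistent rule.

For the converses, apply Lemma 8 to the sequence in Section 3.1. Let $\mathbb W^{g,j}$ be a mixture, with positive weights, of $\mathbb X^{g,j}$ and the countably many processes in $\mathrm{IID}(\mathcal P)$. It satisfies (1) by dominated convergence. A rule that is consistent under this mixture is consistent under each component.

Consider fewer than $\mathfrak d$ rules. Those that are not consistent on $\mathrm{IID}(\mathcal P)$ fail under every $\mathbb W^{g,j}$. For the rest, the definition of $\mathfrak d$ gives a rate $g$ with $g\not\le^*F_A$ for all of them. It then gives a rate $j$ with $j\not\le^*J_{A,g}$ for all of them. By Lemma 8, none of the rules is consistent under $\mathbb W^{g,j}$.

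Next let $G$ be an unbounded set of $\mathfrak b$ rates. For any rule $A$ that is consistent on $\mathrm{IID}(\mathcal P)$, we can choose $g\in G$ with $g\not\le^*F_A$, and then $j\in G$ with $j\not\le^*J_{A,g}$. So no rule is consistent on $\{\mathbb W^{g,j}:g,j\in G\}$, a family of size at most $\mathfrak b$.

**Part 4.** Let $\xi_0,\xi_1,\dots$ be independent fair bits under an atomless $\lambda$. Put $w_p(1)=2p$ and $w_p(0)=2(1-p)$. For $i,m\ge1$, define
$$d\mu_i=w_{2^{-i}}(\xi_0)\,d\lambda,\qquad dP_{i,m}=w_{2^{-m-1}}(\xi_m)\,d\mu_i.$$
The functions $w_{2^{-m-1}}(\xi_m)-1$ are bounded and orthogonal, so $P_{i,m}(B)\to\mu_i(B)$ for every Borel set $B$. Thus $(P_{i,m},\{\xi_m=1\})_m$ is a decoy sequence of strength $1/2$ for $\mu_i$.

For $\alpha\subset\mathbb N$, let
$$\mathcal M_\alpha=\{\mu_i:i\in\alpha\}\cup\{P_{i,m}:i\notin\alpha,\ m\ge1\}.$$
A sequence in $\mathcal M_\alpha$ that converges to a member of $\mathcal M_\alpha$ on all the sets $\{\xi_s=1\}$ is eventually constant. Indeed, the mass of $\{\xi_0=1\}$ eventually fixes $i$, and the mass of $\{\xi_s=1\}$ separates $P_{i,s}$ from all other $P_{i,m}$. An eventually constant sequence cannot satisfy (D1)–(D3).

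Theorem 9 therefore gives a consistency class containing $\mathrm{LLN}(\mathcal M_\alpha)$. If $\alpha\ne\alpha'$, then $\mathcal M_\alpha\cup\mathcal M_{\alpha'}$ contains some $\mu_i$ together with all the $P_{i,m}$. By Theorem 9 again, no consistency class contains both families. ∎

## Appendix C Proof of Theorem 9

If condition 2 fails at $\mu$, apply Lemma 8 with $\mu$ in place of $\lambda$. No rule is consistent on both $\mathrm{IID}(\mathcal M)$ and $\mathrm{LLN}(\{\mu\})$, so condition 1 fails. Now assume condition 2.

**The rule.** Define the histogram measure
$$H_{n,k}=\sum_C\pi_n(C)\,\lambda(\cdot\mid C),$$
where $C$ ranges over the atoms of $\mathcal B_k$ with $\lambda(C)>0$. Choose $k_n\le n$ to minimize
$$\frac1k+\inf_{P\in\mathcal M}\|P-H_{n,k}\|,\tag{11}$$
where $\|\cdot\|$ is the total variation norm. Output a minimizer $\hat h_n$ of $d_n(\cdot,f)$ over $\mathcal H_{k_n}$.

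For the analysis, choose $P_n\in\mathcal M$ within $1/n$ of the infimum at $k_n$. Both $k_n$ and $P_n$ can be taken to be functions of the sample counts in the atoms of $\mathcal B_n$. They are then measurable and take finitely many values.

**The laws $P_n$ converge.** Fix a process in $\mathrm{LLN}(\{\mu\})$ with $\mu\in\mathcal M$. For fixed $k$, $H_{n,k}$ converges almost surely in total variation to the histogram of $\mu$ on $\mathcal B_k$. These histograms converge to $\mu$ in total variation, by martingale convergence. The minimum in (11) therefore tends to zero, and almost surely
$$k_n\to\infty,\qquad\|P_n-H_{n,k_n}\|\to0.\tag{12}$$

Fix a Borel set $B$, and set $\lambda(B\mid\mathcal B_k)=0$ on null atoms. Then $H_{n,k}(B)=\pi_n(\lambda(B\mid\mathcal B_k))$. With
$$G_s=\sup_{k\ge s}|\lambda(B\mid\mathcal B_k)-1_B|,$$
we have, almost surely,
$$\limsup_n|H_{n,k_n}(B)-\pi_n(B)|\le\lim_n\pi_n(G_s)=\mu(G_s).$$
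Martingale convergence gives $G_s\downarrow0$ $\lambda$-almost everywhere, so $\mu(G_s)\to0$. Together with (12), this shows that
$$P_n(B)\to\mu(B)\quad\text{almost surely.}\tag{13}$$

**They neglect no substantial set.** Let $S_{n,m}=\{dP_n/d\mu<2^{-m}\}$, so that $P_n(S_{n,m})\le2^{-m}$. We claim that
$$\theta:=\lim_m\limsup_n\mu(S_{n,m})=0\quad\text{almost surely.}\tag{14}$$

Suppose instead that $\mathbb P(\theta>r)>0$ for some $r>0$. On that event, let $\tau_m$ be the least $n\ge m$ with $\mu(S_{n,m})>r$. Choose constants $t_m$ so large that
$$\{\theta>r,\ \tau_m\le t_m\text{ for all }m\}$$
has positive probability. Conditioned on this event, each pair $(P_{\tau_m},S_{\tau_m,m})$ takes finitely many values. The sequence satisfies (D1) and (D3) by construction, and (D2) by (13). It is a decoy sequence for $\mu$ inside $\mathcal M$, contradicting condition 2.

**Consistency.** Fix a target $f$ and $h\in\mathcal H$, and put $\varphi_n=\ell(\hat h_n,h)$. For large $n$ we have $h\in\mathcal H_{k_n}$, so $\varphi_n$ is $\mathcal B_{k_n}$-measurable and $H_{n,k_n}(\varphi_n)\le\pi_n(\varphi_n)$. By (12) and the definition of $\hat h_n$,
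$$P_n(\varphi_n)\le\pi_n(\varphi_n)+o(1)\le2d_n(h,f)+o(1).$$
Since $\mathcal H$ is countable, almost surely for all $n$,
$$d(\hat h_n,h)=\mu(\varphi_n)\le\mu(S_{n,m})+2^mP_n(\varphi_n).$$
Thus, almost surely, for all $h\in\mathcal H$ and all $m$,
$$\limsup_nd(\hat h_n,f)\le(1+2^{m+1})\,d(h,f)+\limsup_n\mu(S_{n,m}).$$
Take the infimum over $h$ using Lemma 2, and then let $m\to\infty$ using (14). ∎
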